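# Between Constant and Linear: Deterministic Strategyproof Classification with Realizable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

In strategyproof classification with shared inputs, n agents label the same data points, and a mechanism must choose a classifier without rewarding false reports. We study deterministic mechanisms on individually realizable data, where each agent's labels agree with some concept in the class. For the fixed finite classes analyzed so far, the best approximation ratio is either bounded or linear in n.

We show that infinitely many other growth rates occur. We construct a class of 29 concepts on a fixed set of points whose optimal ratio is Θ(√n). For every integer k ≥ 2 we construct a finite class with ratio Θ(n^(1−1/k)), and we construct a class of 34 concepts with ratio Θ(n/log n). The lower bounds hold for all deterministic strategyproof mechanisms, and anonymous mechanisms match them. The same rates therefore occur for locating one facility in a fixed finite metric space.

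## 1 Introduction

A classifier is often chosen on the basis of labels supplied by the people who will have to live with it. If they disagree, some of them may distort their labels to pull the result their way. A mechanism is *strategyproof* (SP) if this never helps. When payments are unavailable, strategyproofness usually costs accuracy. The cost is measured by the *approximation ratio*, the worst-case ratio between the error of the chosen classifier and that of the best one.

We fix the concept class and the data points, and ask how the best ratio of a deterministic SP mechanism can grow as more agents take part.

**Previous work on strategyproof classification.** Meir, Procaccia and Rosenschein [2009] introduced the model with shared inputs. They showed that following a single agent is a (2n−1)-approximation for every class, and that some classes force a ratio of Ω(n) on all deterministic SP mechanisms. They also observed that particular classes allow much more: the two constant concepts admit ratio 3 [Meir et al., 2008]. For equally weighted agents, their random dictator achieves 3 − 2/n, which is optimal in general [Meir et al., 2011]. It achieves 2 − 2/n on individually realizable data.

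**The assumption of realizability.** Throughout, the data are *individually realizable*: each agent's labels are those of some concept in the class. Both extremes persist under this assumption. For thresholds on a line, the median is SP and optimal [Moulin, 1980]. Dokow et al. [2012] proved a linear lower bound for facility location on large discrete cycles, and carried it over to classification by embedding cycles in the binary cube. We know of no earlier fixed finite class, or fixed finite metric space, whose optimal ratio is both unbounded and sublinear.

**Overruling dissenters: a motivating example.** Suppose that each member of a committee endorses one filter from a fixed list. We want an SP rule that adopts a filter whenever all but at most t members endorse it. How large must the committee be?

With two filters, 2t + 1 members suffice. On a list that admits only dictatorial rules, no number suffices. One might expect that nothing else can happen, since a rule that overrules a few dissenters ought to scale up to one that overrules a fixed fraction of the committee. This expectation is wrong. For our list of 29 filters, about t² members are necessary and sufficient. For our list of 34 filters, the number is exponential in t.

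**Overview of our results.** Theorem 2.1 gives finite classes whose optimal deterministic ratio on individually realizable data grows as n^(1−1/k), for any integer k ≥ 2, or as n/log n. The classes can be chosen so that the upper and lower bounds agree asymptotically to within any prescribed factor greater than one.

Section 2 reduces the theorem to the committee question. It also shows that a finite preference domain in which every outcome is someone's favorite can be turned into a concept class, while changing the number of dissenters that can be overruled by at most an additive constant.

Section 3 constructs the domains. The central gadget multiplies quotas. It forces a rule to let indifferent agents shift one of its quotas by about t votes in total. Strategyproofness limits this shift to a rounding error, one vote for each block of s agents, where s is another quota. About st agents are therefore needed. Nesting the gadget gives t^k, and a variant in which the blocks shrink geometrically gives about 2^t.

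**Related work.** The closest work is that of Dokow et al. [2012], which follows the study of continuous networks by Schummer and Vohra [2002]. Later work on shared inputs concerns group manipulations [Caragiannis et al., 2024] and advice [Balkanski and Zhu, 2024]. Brânzei and Procaccia [2015] obtain an Ω(n/log n) bound for facility location on the line, but it results from limiting the size of the mechanism. Our bounds impose no such limit.

The requirement of overruling t dissenters is known as near-unanimity, or t-unanimity [Benoît, 2002; Lederer, 2021]. In issue-by-issue voting, consistency imposes linear inequalities on quotas [Barberà et al., 1997; Nehring and Puppe, 2007]. Our domains impose nonlinear ones.

We use several classical ideas. The gadget extends a cyclic domain on three outcomes (see Kim and Roush [1980]), and its lower bound uses pivotal voters, as in Barberà [1983]. Realizing a prescribed order of distances by an almost equilateral point set is also standard (see Bilu and Linial [2005]).

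## 2 The Decision-Theoretic Setting

Let 𝒳 be a finite set of data points, shared by the agents I = {1, …, n}. A *concept class* 𝒞 is a set of functions from 𝒳 to {+, −}. Write dist(u, v) for the fraction of points on which two concepts differ.

Agent i has a private labeling Y_i ∈ 𝒞, and her *risk* under a concept u is dist(Y_i, u). The *global risk* is Σ_i w_i · dist(Y_i, u), where the weights sum to one. Its minimum over 𝒞 is OPT. Weights are equal unless we say otherwise.

A deterministic *mechanism* maps reports in 𝒞^n to a concept. It is SP if no agent can lower her risk by a false report, whatever the others report. Allowing false reports outside 𝒞 changes nothing, since a mechanism can replace them by a fixed concept. A mechanism is an *α-approximation* if its global risk is always at most α · OPT. Let ρ(𝒞, n) be the least α achieved by a deterministic SP mechanism.

**Theorem 2.1.** *Let φ(n) = n^(1−1/k) for an integer k ≥ 2, or let φ(n) = n/log₂ n. For every η > 0 there is a concept class 𝒞 on a finite set of points such that, on individually realizable data and for all sufficiently large n,*

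(1 − η) φ(n) ≤ ρ(𝒞, n) ≤ (1 + η) φ(n).

*The class has 23k − 17 concepts in the first case and 34 in the second. The upper bound is achieved by an anonymous mechanism. For arbitrary weights, a deterministic SP mechanism achieves ratio O(φ(n)).*

Neither the class nor the data points depend on n. The proof is completed in Section 3.3.

### 2.1 Stable Mechanisms

A *domain* consists of a finite set of at least two outcomes and a finite set of *types*. Each type is a weak order on the outcomes, other than total indifference. If a type has a unique best outcome, we call that outcome its *favorite*. A domain is *rich* if every outcome is the favorite of some type. A concept class is a rich domain in which the concepts serve as both types and outcomes.

A *rule* maps profiles of n types to outcomes. It is *t-stable* if it chooses o whenever all but at most t agents report types with favorite o. On a rich domain this requires n > 2t.

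Suppose that under an SP rule one agent changes her report from σ to τ, and the outcome changes from o to o′. Then

o ≽_σ o′ and o′ ≽_τ o.  (1)

We use two consequences repeatedly.

- **(Top)** If o is a best outcome for the new report τ, then so is o′.
- **(Bottom)** If o is a worst outcome for the old report σ, then so is o′.

Here best and worst may be taken within any set containing the range of the rule. When we *move* a set of agents to new reports, we always move them one at a time.

**Lemma 2.2.** *Suppose all distances between distinct concepts of 𝒞 lie in [μ, (1+η)μ]. Let t = t(n) be the largest integer for which 𝒞 has a t-stable SP mechanism with n agents. Then*

(n/(t+1) − 1)/(1+η) ≤ ρ(𝒞, n) ≤ (1+η) n/(t+1).

*More generally, every t′-stable mechanism has ratio at most (1+η) n/(t′+1).*

*Proof.* A dictatorship is 0-stable, so t is defined. Consider a t′-stable mechanism. If some concept is reported by at least n − t′ agents, then it is chosen. It is also optimal, by the triangle inequality, because these agents form a majority. Otherwise OPT ≥ μ(t′+1)/n, while every concept has global risk at most (1+η)μ.

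Conversely, no SP mechanism is (t+1)-stable. So each one has a profile in which at least n − t − 1 agents report a concept u that is not chosen. Its global risk is then at least μ(n−t−1)/n, whereas that of u is at most (1+η)μ(t+1)/n. ∎

### 2.2 From Preference Domains to Concept Classes

Concept classes are special domains: distances are symmetric, and every type is also available as an outcome. The next theorem shows that these restrictions hardly affect stability.

**Theorem 2.3.** *Let D be a rich domain with outcome set O and ℓ types, and let η > 0. There is a class 𝒞 of |O| + 2ℓ concepts on a finite set of points, whose nonzero distances are within a factor 1 + η of each other, such that:*

*(a) If D has a t-stable SP rule for n agents, then so does 𝒞. Anonymity is preserved.*

*(b) If 𝒞 has a t-stable SP mechanism for n agents and t ≥ ℓ, then D has a (t−ℓ)-stable SP rule for n − ℓ agents.*

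*Proof.* Let the types be τ_1, …, τ_ℓ. The concepts are the members of O, at *level* 0, and two concepts v_j, v′_j at level j for each j = 1, …, ℓ.

We first prescribe the order of the distances. For distinct concepts at levels j ≥ i, start with δ = (ℓ+1)j + i. Choose a cost function π_j : O → (−1/4, 1/4) that represents τ_j and takes both signs. For o ∈ O, add π_j(o) to δ(v_j, o) and add 2π_j(o) to δ(v′_j, o). Let each concept rank itself first and the others by increasing δ. Then:

1. Among the other concepts, each concept strictly prefers lower levels to higher levels.
2. Both v_j and v′_j rank O according to τ_j. Each o ∈ O is indifferent among the other members of O.
3. For each j, some member of O strictly prefers v_j to v′_j, and another strictly prefers v′_j to v_j.

Replace the values of δ by their ranks in {1, …, Δ}, preserving ties. For every pair {u, v}, create Δ − δ(u, v) data points labeled positive by exactly u and v. Then add points labeled positive by a single concept, until each concept has exactly L positive points. Now u and v differ on 2(L − Δ + δ(u, v)) points. This realizes the prescribed order. For large L, the distances are within a factor 1 + η of each other.

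*(a)* Let f be the given rule. If at least n − t agents report the same concept outside O, choose that concept. It is unique because n > 2t. Otherwise apply f, reading v_j and v′_j as τ_j, and reading each o ∈ O as a fixed type with favorite o. This mechanism is t-stable.

If the truthful outcome lies outside O, then each agent either has it as her favorite or cannot change it. Suppose it lies in O. A lie that produces a concept outside O cannot produce the liar's own concept, so it hurts her by property 1. A profitable lie that produces a concept in O would be a manipulation of f, by property 2.

*(b)* We remove the levels ℓ, ℓ−1, …, 1 from the range in turn. To remove level j, we freeze one agent's report at a member of O, and permit each remaining *active* agent only one of the reports v_j, v′_j. At most ℓ ≤ t agents are ever frozen, so the mechanism always follows a unanimous report of the active agents.

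Suppose the range lies in levels 0, …, j, and write v = v_j and v′ = v′_j. Within these levels, v and v′ are each other's unique worst outcome. Every other type ranks both of them strictly below everything else. By property 3, some o ∈ O has v as its unique worst outcome.

Call a set of active agents *decisive for v* if v is chosen whenever they all report v. We claim that if v is chosen at some profile, then the set S of agents reporting v is decisive for v.

First move the agents reporting v′ to o. The outcome remains v, by (Bottom). Next move the other active agents outside S to o. By (1), the outcome stays in {v, v′}. If it were now v′, then moving S to o would preserve it by (Bottom), contradicting unanimity. So it is v. By (Bottom), the agents reporting o can now move anywhere without changing it. This proves the claim, and the same holds for v′.

The set of all active agents is decisive for v, and the empty set is not. Choose a minimal decisive set S for v and freeze one of its members. At level j, permit the rest of S only the report v, and permit all other active agents only v′. By minimality, v is never chosen. Neither is v′, because a set decisive for v′ must meet S. This removes level j.

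At the end the range lies in O, and each of the n − ℓ active agents has one permitted report representing each τ_j. This defines an SP rule on D. Suppose that all but at most t − ℓ active agents have favorite o. If those agents reported the concept o itself, then o would be chosen by t-stability. Moving them back preserves o by (Top). ∎

## 3 The Voting Setting

We now construct domains on which stability is possible but requires many agents. They are built from two gadgets, Γ_1 and Γ_2.

Each gadget has outcomes {a, b, d} ∪ Z, where Z = {c} in Γ_1 and Z = {c_1, c_2} in Γ_2. For z ∈ Z, let z′ be the other member of Z. In Γ_1, omit every term that involves z′.

The *basic types* are the following orders on the outcomes other than d. Where Z appears as a block, its members are tied.

| Type | Order |
|---|---|
| A_z, for z ∈ Z | a ≻ b ∼ z ≻ z′ |
| Q | a ≻ b ≻ Z |
| H | a ∼ b ≻ Z |
| B | b ≻ Z ≻ a |
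| C | Z ≻ a ≻ b |
| C_z, for z ∈ Z | z ≻ a ∼ b ∼ z′ |

We call Q and the A_z the *a-types*. The types of the gadget are:

- each basic type with d added strictly last, denoted by the same letter;
- H^d, B^d and C^d, which are H, B and C with d added strictly first;
- B\*, with the order b ≻ Z ≻ d ≻ a.

Thus Γ_1 has 10 types and Γ_2 has 12. A profile is *s-admissible* if at most s agents report Q. For a rule defined on such profiles, strategyproofness and stability refer to admissible profiles only.

### 3.1 Upper Bounds

For a given profile, ignore d and count the basic types, so that B^d and B\* count as B, and so on. Write

y = #H,  β = #B,  p = #H + #Q + Σ_z #A_z,  x_z = #A_z − #C_z′.

The following mechanism has two parameters, an integer K and a function λ on the integers.

**Mechanism 1 (Sliding Quotas).** If at least n − t reports rank d first, choose d. Otherwise choose the outcome that beats all the others in the following contests, each of which has exactly one winner.

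- a beats z if and only if p ≥ K.
- b beats a if and only if β ≥ λ(K − y).
- b beats z if and only if p + β − K ≥ λ(x_z).
- In Γ_2, the member z of Z with the larger x_z beats the other, with ties going to c_1.

**Theorem 3.1.** *Let s ≥ t ≥ 1.*

*(a) If n ≥ (t+1)(s+1) + t, then Γ_1 has an anonymous t-stable SP rule on s-admissible profiles. This rule chooses c only if fewer than (t+1)(s+1) agents report B.*

*(b) If n ≥ (t+1)·2^(t+2), then Γ_2 has an anonymous t-stable SP rule on t-admissible profiles.*

*Proof.* Write x⁺ = max(x, 0). We use Mechanism 1 with the following parameters:

(a) K = (t+1)(s+1) and λ(x) = ⌊x⁺/(s+1)⌋;

(b) K = n − t and λ(x) = ⌊log₂(1 + x⁺/(2t+2))⌋.

In both cases λ(x+1) − λ(x) ∈ {0, 1} for all x, and λ(x) = 0 for x ≤ t. Moreover, t < λ(K) ≤ K ≤ n − t.

*A winner exists.* Let z be the winner within Z, and let x = x_z. We first show that

λ(K − y) ≤ λ(x) + κ whenever κ := K − p ≥ 1.  (2)

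In case (a), K − y = x + #Q + κ ≤ x + (s+1) + (κ−1), which gives (2).

In case (b), we have 2x ≥ x_z + x_z′ ≥ (p − y − t) − (n − p) and n − p = t + κ. Hence

K − y = p − y + κ ≤ 2(x + κ − 1) + (2t + 2).

Since λ(2w + 2t + 2) ≤ λ(w) + 1 for every integer w, this gives (2).

We can now exclude both cycles on {a, b, z}. Suppose a beats z and b beats a. Then p ≥ K, and x ≤ p − y, so

λ(x) ≤ λ(K − y) + p − K ≤ β + p − K.

Thus b beats z. Suppose instead that z beats a and a beats b. Then (2) gives

p + β − K < λ(K − y) − κ ≤ λ(x),

so z beats b.

One of a, b, z therefore beats the other two. It also beats z′, because a has the same result against z and z′, and x_z′ ≤ x_z.

*Strategyproofness.* Fix the other agents' reports. We claim that in every contest, a type with a strict preference already supports its preferred side as strongly as any report can.

- *a against z.* Every type that prefers a is counted in p, and no type that prefers z is.
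- *b against a.* Compared with reporting C, a report changes β − λ(K − y) by 1 for B, by 0 or 1 for H, and by 0 otherwise. Only B prefers b, and H is indifferent.
- *b against z.* Compared with reporting C, a report changes p + β − λ(x_z) by 1 for Q, H, B and A_z′, which prefer b. The change is 0 for C and C_z, which prefer z. It is 0 or 1 for A_z and C_z′, which are indifferent.
- *z against z′.* The types preferring z contribute 1 to x_z − x_z′, those preferring z′ contribute −1, and the others contribute 0.

So if an agent strictly prefers some outcome to the truthful winner, that outcome still loses to the truthful winner after any lie.

It remains to consider d. An agent who ranks d first cannot bring it about by lying, and no other agent can prevent it. The only remaining temptation is for an agent of type B\* to replace a by d. But when a wins, p ≥ K and λ(K − y) > 0, so p − y ≥ K − y > t. More than t other agents then report a-types, and d is out of reach.

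*Stability.* Suppose at least n − t agents have the same favorite. If it is d, it is chosen. Otherwise d is not chosen, since n − t > t, and there are three cases.

- The favorite is a. Then p ≥ K and β + y ≤ t, so λ(K − y) ≥ λ(K) − y > β. Thus a wins.
- The favorite is b. Then β ≥ K ≥ λ(K − y), and every λ(x_z) is 0. Thus b wins.
- The favorite is z. Then p + β ≤ t < K, so z beats a and b. In Γ_2 a majority reports C_z, so z also beats z′.

Finally, if c wins in Γ_1, then β < K − p + λ(x_c) ≤ K. ∎

### 3.2 Lower Bounds

The next theorem shows that no rule, anonymous or not, does much better than Mechanism 1.

**Theorem 3.2.** *Let s ≥ 1 and t ≥ 2. Let g be an SP rule on the s-admissible profiles of a gadget, and suppose that g is t-stable on the profiles containing no Q.*

*(a) In Γ_1, g chooses c whenever at most s(t−1) agents report B and all the others report C.*

*(b) In Γ_2, n > 2^(t−2).*

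*Proof.* We first eliminate d, then select a sequence of pivotal agents, and finally use one pivotal agent in each of t − 1 rounds.

**Step 1: eliminating d.** For W ⊆ I, let g_W be the outcome when W reports C^d and the others report C. Stability gives g_I = d. Starting from the unanimous profile C_z and applying (Top) gives g_∅ ∈ Z. By (1), every g_W then lies in Z ∪ {d}.

Choose a minimal W with g_W = d, and an agent j ∈ W. Put W′ = W∖{j}, so that g_W′ ∈ Z. We need two facts.

*(i) If all of W rank d first, then d is chosen.* Start from the profile defining g_W. Apply (Top) to the agents in W and (Bottom) to the others.

*(ii) If all agents outside W rank d last, and j either ranks d last or reports B\*, then d is not chosen.* Suppose it is. Move W′ to C^d and I∖W to C. This preserves d, by (Top) and (Bottom). Now j gains by reporting C, which yields g_W′ ∈ Z, a contradiction.

Define a rule h on admissible profiles of basic types as follows. If an agent in W′ reports H, B or C, add d at the top of her report. Add d at the bottom of every other report, and apply g. By (ii), h never chooses d, so it is an SP rule on {a, b} ∪ Z. Furthermore,

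h does not choose a if j reports B and all reports lie in {H, B, C}.  (3)

Suppose it did. In the corresponding profile for g, change j's report to B\*. By (1) the outcome is a or d, and by (ii) it is a. By (i), j could obtain d by reporting C^d. Since B\* prefers d to a, this is a contradiction.

**Step 2: pivotal agents.** Number the agents in any order, and write [i] = {1, …, i}. Fix one of the types A_z and call it A. Let ⟨G, X⟩ be the profile in which G reports B, X reports A, and the others report C.

Put G_0 = {j}. For r = 0, …, t−1, let i_r be the least i ≥ 0 such that h⟨G_r, [i]∖G_r⟩ = a, and put

S_r = [i_r − 1]∖G_r,  G_{r+1} = G_r ∪ {i_r}.

The index i_r exists by stability, since |G_r| ≤ t. It is positive by (3), and it lies outside G_r by minimality. Thus

h⟨G_r, S_r ∪ {i_r}⟩ = a and h⟨G_r, S_r⟩ ≠ a.  (4)

We claim that i_{r+1} > i_r for r ≤ t − 2. Otherwise X = [i_{r+1}]∖G_{r+1} is contained in S_r. Starting from ⟨G_{r+1}, X⟩, move S_r∖X to A and move i_r to C. By (Top) and (Bottom) the outcome remains a, contradicting (4). It follows that S_r ⊆ S_{r+1}.

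**Step 3: replacing a-types by H.** For r = t−1, t−2, …, 0, we construct a set X_r ⊆ S_r and an admissible profile P_r such that

h(P_r) = a, G_r reports B in P_r, and S_r∖X_r reports H in P_r.  (5)

For r = t − 1, take X_r = S_r and the first profile in (4).

Given P_{r+1}, put X = X_{r+1} ∩ S_r. Assign a-types to the members of X in any way that uses Q at most s times; we specify the assignment in Step 4. Let U be the profile in which:

- G_{r+1} reports B;
- S_r∖X reports H;
- X reports the assigned a-types;
- everyone else reports C.

*The outcome h(U) is not a.* If it were, then moving S_r to A and i_r to C would preserve it, contradicting (4).

*The outcome h(U) is not b.* The profiles P_{r+1} and U agree on G_{r+1} ∪ (S_r∖X). Starting from P_{r+1}, move all other agents to A, and then move X to the assigned a-types. By (Top) the outcome is still a. We reach U by moving agents to C. By (1), h(U) is therefore at least as good as a for type C, which excludes b.

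Hence h(U) = z for some z ∈ Z. Let Y consist of the agents in X whose assigned type strictly prefers b to z. These agents have type A_z′ or Q. Move Y to H, taking the agents of type Q last, and call the resulting profile U_r. By (Bottom),

h(U_r) ∈ Z.  (6)

Put X_r = X∖Y, and obtain P_r from U_r by changing the report of i_r from B to H. By (1) and (6), h(P_r) ≠ b.

We can also reach P_r from ⟨G_r, S_r ∪ {i_r}⟩, whose outcome is a. First move X_r to its a-types, and then move the rest of S_r ∪ {i_r} to H. By (Top), h(P_r) ∈ {a, b}. Therefore h(P_r) = a, which establishes (5).

In P_0, agent j reports B, and all reports outside X_0 lie in {H, B, C}. By (3), whatever assignments we used,

X_0 ≠ ∅.  (7)

**Step 4: choosing the assignments.**

*(a)* Let T be a set of at most s(t−1) agents, and choose the numbering so that T comes first. In each round, assign Q to the first min(s, |X|) members of X, and assign A to the rest. Then Y is exactly the set assigned Q.

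After the t − 1 rounds, every member of X_0 has an index greater than s(t−1). By (7) such a member exists, and it lies in S_0 = [i_0 − 1]∖{j}. Hence T∖{j} ⊆ S_0∖X_0.

So in U_0 the agents of T∖{j} report H, agent j reports B, and the outcome is c. Move T∖{j} to B, and move everyone outside T to C. By (Bottom) and (Top), h still chooses c.

To return to g, change each report B^d to B and each report C^d to C. The first inequality in (1) prevents the outcome from becoming d. The two inequalities together then force it to remain c.

*(b)* In each of the first t − 2 rounds, divide X as evenly as possible between the two types A_z. Whichever z is chosen, Y is one of the two parts. Thus |X_r| ≤ ⌈|X_{r+1}|/2⌉.

If n ≤ 2^(t−2), then |X_1| ≤ 1. Assigning Q in the last round gives X_0 = ∅, contradicting (7). ∎

### 3.3 Nesting the Gadgets

We enforce admissibility by placing a gadget inside one outcome of another domain. Agents of type Q will vote against that outcome.

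A *pointed domain* is a rich domain D with a distinguished outcome e and two distinguished types E⁺ and E⁻. The favorite of E⁺ is e. The type E⁻ has a different favorite, and ties e with no other outcome.

For a gadget Γ, define D[Γ] by replacing e with a fresh copy of the outcomes of Γ, which we call *new*. Keep every *old* type of D, with the new outcomes tied in the position of e. For each type τ of Γ, add a new type, also called τ, that orders the new outcomes according to τ. This type refines E⁻ if τ = Q, and refines E⁺ otherwise.

The domain D[Γ] is rich, because every outcome of Γ is the favorite of a type other than Q. We make D[Γ_1] pointed by distinguishing the new outcome c and the new types C and B, as e, E⁺ and E⁻ respectively.

Let D_1 be the pointed domain with two outcomes and the two strict orders. Put

D_{k+1} = D_k[Γ_1] and D_∞ = D_1[Γ_2].

**Theorem 3.3.** *Let t ≥ 2.*

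*(a) A t-stable SP rule on D_k requires n > (t−1)^k. An anonymous one exists whenever n ≥ (t+1)^k + t.*

*(b) A t-stable SP rule on D_∞ requires n > 2^(t−2). An anonymous one exists whenever n ≥ (t+1)·2^(t+2).*

*Proof. Lower bounds.* Say that a pointed domain *resists s* if every t-stable SP rule on it chooses e whenever at most s agents report E⁻ and the rest report E⁺. By stability, D_1 resists t − 1.

Suppose D resists s ≥ 1, and let f be a t-stable SP rule on D[Γ]. Restrict f to old types and identify all new outcomes with e. The result is an SP rule on D. It is t-stable at every outcome other than e, because those outcomes are the favorites of the same old types as before.

It is also t-stable at e. If at least n − t agents have favorite e, move them to a new type with favorite a, so that f chooses a. When they move back, the outcome remains new by (Top).

Therefore f chooses a new outcome whenever at most s agents report E⁻ and the rest report E⁺. The new outcomes form a whole indifference class of both these types. By (1), replacing such a report by a refinement of it keeps the outcome in that class.

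So f induces an SP rule on the s-admissible profiles of Γ. This rule is t-stable on profiles without Q, since all other types keep their favorites. Theorem 3.2 now applies.

By part (a) of that theorem, D[Γ_1] resists s(t−1). By induction, D_k resists (t−1)^k. A stable rule does not choose e when everyone reports E⁻, so n > (t−1)^k. Part (b) gives the bound for D_∞.

*Upper bounds.* Suppose D has a t-stable SP rule f that chooses e only if at most s agents report E⁻. Suppose also that Γ has a t-stable SP rule g on s-admissible profiles.

On D[Γ], first apply f, reading each new type as the type it refines. If the result is not e, choose it. If it is e, apply g, reading every old type as C. In this case at most s agents report Q, so g is defined.

This rule is SP. A lie cannot improve the result of f in the liar's unrefined order, and a strictly worse result of f gives a strictly worse final outcome. So suppose the two results of f are tied for her.

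- If neither result is e, the final outcomes are tied.
- If exactly one is e, the liar has an old type, because E⁺ and E⁻ tie e with nothing. She is again indifferent.
- If both are e, an old type is indifferent, and a new type cannot gain because g is SP.

The rule is also t-stable. For an old outcome this follows from the stability of f. A type whose favorite is new refines E⁺. So if at least n − t agents share a new favorite, then f chooses e and g chooses that favorite.

On D_1, choose e exactly when at most t agents report E⁻. This is SP, and it is t-stable for n ≥ 2t + 1. By Theorem 3.1(a), each nesting of Γ_1 multiplies s + 1 by t + 1. We thus obtain a rule on D_k, with s + 1 = (t+1)^k, whenever n ≥ (t+1)^k + t. Theorem 3.1(b) gives the rule on D_∞. All these rules are anonymous. ∎

*Proof of Theorem 2.1.* The domain D_k has 3k − 1 outcomes and 10k − 8 types. The domain D_∞ has 6 outcomes and 14 types. Apply Theorem 2.3, with η/2 in place of η, to obtain classes of 23k − 17 and 34 concepts.

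By Theorems 2.3 and 3.3, the largest attainable stability in these classes is, respectively,

t(n) = n^(1/k) + O(1) and t(n) = log₂ n + O(log log n).

The implicit constant in the first estimate depends on k. Anonymous mechanisms attain both estimates. Lemma 2.2 now gives the claims for equal weights.

For arbitrary weights, represent agent i by ⌊2n·w_i⌋ copies. The total number N of copies satisfies n < N ≤ 2n. Run a t-stable SP mechanism on the copies, with t = t(N). The resulting mechanism is SP, because changing an agent's copies from a lie to the truth, one at a time, never hurts her.

If the agents who disagree with some concept have total weight at most t/(2n), then they hold at most t copies. That concept is then chosen, and it is optimal because t/(2n) < 1/2. Otherwise OPT ≥ μt/(2n), where μ is the least distance between concepts. The ratio is therefore O(n/t(N)) = O(φ(n)). ∎

## 4 Discussion

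On individually realizable data, knowing the concept class can improve the linear guarantee of a dictator by a factor of √n, by any other integer root of n, or by only log n. In each of our classes no further improvement is possible for deterministic mechanisms. A random dictator achieves ratio 2 on all of them [Meir et al., 2009], so the rates of Theorem 2.1 also describe the value of randomization.

Each class is a finite metric space in which the agents and the chosen concept occupy points. Theorem 2.1 therefore also gives the optimal deterministic ratios for locating one facility in these spaces, with the sum of distances as the objective.

The classes were built for this purpose, and the proofs use both realizability and exact ties between distances. We do not know whether intermediate rates occur for a fixed class and fixed data points when true labels are arbitrary, or when all distances are distinct. We also do not know whether any fixed finite class has an optimal ratio that is unbounded but o(√n).
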